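# The Full Maxwell Set and the Ordering of Geodesics on the Group of Motions of Pseudo Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all pairs of geodesics with common endpoints and equal length, minimizing or not, on the group SH(2). The result covers the left-invariant sub-Riemannian structure and every left-invariant Riemannian metric, including Thurston's Sol. Any two such geodesics are interchanged by a reflection of the pendulum, so the Maxwell strata generated by reflections exhaust the Maxwell set. Two points are joined by at most two geodesics of any given length. Of two geodesics with common endpoints, the one that completes more periods is strictly longer. In the sub-Riemannian problem on SE(2), which has the same pendulum, the reflections do not exhaust the Maxwell set.

## 1 Introduction

A Maxwell point is a point where two distinct geodesics of equal length, issued from the same initial point, meet. Such points are the self-intersections of the wavefronts. In left-invariant problems they are usually sought among the fixed points of symmetries of the exponential mapping, as was done by Moiseev and Sachkov on SE(2) [1]. This method gives a subset of the Maxwell set and does not tell whether other Maxwell points exist.

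For the sub-Riemannian problem on SH(2), Butt, Sachkov and Bhatti introduced the Maxwell strata generated by reflections [2], computed them explicitly [3], and found the cut locus [4]. The cut locus of the Riemannian space Sol, which is the same group, was found by Coiculescu and Schwartz [5]; see also Troyanov [6]. Symmetric Maxwell strata on other solvable groups are studied in [7]. These works describe all Maxwell points of *minimizing* geodesics on SH(2) and Sol. A large wavefront, however, consists of many further sheets, which could intersect without any symmetry being involved.

We ask whether the reflections of [2] account for *all* Maxwell points, and we prove that they do. As far as we know, this question has not been considered before. We also show that geodesics with common endpoints are ordered in length by their number of periods. The closest result known to us is the theorem of Beals, Gaveau and Greiner [8] that, in the Heisenberg group, the geodesics from the origin to a point off the vertical axis have strictly increasing lengths. There a rotational symmetry reduces the wavefront to a plane curve, whereas SH(2) has only finitely many isometries fixing a point.

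Our main observation is that, modulo reflections and in suitable coordinates, a wavefront is a union of straight segments, one for each energy of the pendulum. We prove that these segments are disjoint.

Section 2 states the problem, and Section 3 parametrizes the wavefronts. Section 4 treats geodesics shorter than one period, and Section 5 contains the estimates for longer ones. The main theorems are proved in Section 6. Section 7 gives the counterexample on SE(2), and Sections 8 and 9 list open questions and conclude.

## 2 Problem Statement

### 2.1 Left-Invariant Structures on SH(2)

We use the coordinates $q=(x,y,z)$ of [2] and the left-invariant frame
$$f_1=\cosh z\,\partial_x+\sinh z\,\partial_y,\qquad f_2=\partial_z,\qquad f_0=\sinh z\,\partial_x+\cosh z\,\partial_y .$$
For $\beta\in[0,1]$ consider the problem
$$\dot q=\sqrt{1-\beta}\,u_1f_1+u_2f_2+\sqrt\beta\,u_0f_0,\qquad q(0)=Id,\qquad \int\sqrt{u_0^2+u_1^2+u_2^2}\to\min .\tag{2.1}$$
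The value $\beta=0$ gives the problem of [2], which is the only left-invariant contact sub-Riemannian structure on SH(2) up to isometry and scale [9]. The value $\beta=1/2$ gives Sol.

By [10], any left-invariant Riemannian metric has an orthonormal frame with $[e_2,e_1]=\nu_1e_0$, $[e_2,e_0]=\nu_0e_1$, $[e_1,e_0]=0$ and $\nu_0,\nu_1>0$. After rescaling to $\nu_0\nu_1=1$, this is (2.1) with $\nu_1^2=(1-\beta)/\beta$. So it suffices to study the family (2.1).

### 2.2 Hamiltonian System

There are no nonconstant abnormal trajectories. Put $h_i=\langle\lambda,f_i\rangle$. The normal Hamiltonian $H=\frac12\big((1-\beta)h_1^2+h_2^2+\beta h_0^2\big)$ gives
$$\dot h_1=h_2h_0,\quad \dot h_2=-h_1h_0,\quad \dot h_0=h_1h_2,\qquad \dot x\pm\dot y=e^{\pm z}\big((1-\beta)h_1\pm\beta h_0\big),\quad \dot z=h_2 .\tag{2.2}$$
The vertical subsystem is that of [2] for every $\beta$.

Let $C=T^*_{Id}\mathrm{SH}(2)\cap\{H=1/2\}$, and let $\operatorname{Exp}(\lambda,t)$ be the endpoint of the geodesic of length $t$ with initial covector $\lambda\in C$. Distinct covectors give distinct geodesics. We decompose
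$$C=C^+\cup C^-\cup C^0$$
according to the sign of the first integral $h_1^2-h_0^2$. The automorphism
$$\iota:(x,y,z)\mapsto(y,x,z)$$
interchanges $h_1$ with $h_0$, $\beta$ with $1-\beta$, and $C^+$ with $C^-$. We therefore compute only on $C^+$, but for all $\beta\in[0,1]$.

### 2.3 Reflections and the Maxwell Set

The reflections $\varepsilon^1,\varepsilon^2,\varepsilon^6$ of [2] reverse the time in a solution of the vertical subsystem on $[0,t]$ and change the sign of $h_0,h_2,h_1$ respectively. On the covector at time $t/2$ each of them is just this change of sign. Write $\varepsilon^i(\lambda,t)=(\lambda^i,t)$ and define
$$\mathrm{MAX}^i=\{(\lambda,t)\mid \lambda^i\ne\lambda,\ \operatorname{Exp}(\lambda^i,t)=\operatorname{Exp}(\lambda,t)\},$$
$$\mathrm{MAX}=\{(\lambda,t)\mid \operatorname{Exp}(\tilde\lambda,t)=\operatorname{Exp}(\lambda,t)\text{ for some }\tilde\lambda\in C,\ \tilde\lambda\ne\lambda\}.$$
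As in [2], let
$$R_1=y\cosh\tfrac z2-x\sinh\tfrac z2,\qquad R_2=x\cosh\tfrac z2-y\sinh\tfrac z2 .$$
Then $R_2\pm R_1=e^{\mp z/2}(x\pm y)$, so $(R_1,R_2,z)$ are global coordinates.

## 3 Parametrization of the Wavefront

### 3.1 Elliptic Coordinates

For $\lambda\in C^+$ put
$$\rho=\frac{h_1^2-h_0^2}{h_1^2+h_2^2},\qquad m=k^2=1-\rho\in[0,1),\qquad \gamma=1-\beta\rho=\frac1{h_1^2+h_2^2},\qquad p=\frac t{2\sqrt\gamma}.$$
Notice that $m\le\gamma\le1$. In terms of Jacobi functions of modulus $k$, the vertical subsystem has the solution
$$\sqrt\gamma\,(h_1,h_2,h_0)=(s_1\operatorname{dn}r,\ k\operatorname{sn}r,\ -s_1k\operatorname{cn}r),\qquad s_1=\pm1,$$
where $r$ runs uniformly from $\tau-p$ to $\tau+p$. The midpoint coordinates $(\tau,p)$ come from [1], [2].

We define the period and the number of completed periods by
$$T(\lambda)=4\sqrt\gamma\,K(k),\qquad n(\lambda,t)=\lfloor t/T(\lambda)\rfloor=\lfloor p/2K\rfloor .$$
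For $k=0$, $T$ is the period of small oscillations. On $C^-$ these quantities are defined through $\iota$. On $C^0$ we set $T=+\infty$ and $n=0$.

From now on $s=\operatorname{sn}p$, $c=\operatorname{cn}p$, $d=\operatorname{dn}p$, so that $d^2-mc^2=\rho$. For any real $X$ define
$$a_X=\frac{sd-cX}\rho,\qquad b_X=\frac{dX-msc}\rho,\qquad g_X=cd+sX .$$
Expanding the products gives
$$da_X+cb_X=s,\qquad db_X+mca_X=X,\qquad db_X+ca_X=sg_X,\tag{3.1}$$
$$\rho(b_X^2-ma_X^2)=X^2-ms^2,\qquad \rho(b_Xb_Y-a_Xa_Y)=g_Xg_Y-1.\tag{3.2}$$
Let $\mathrm E(p)=\int_0^p\operatorname{dn}^2$ and $P=\mathrm E(p)-\beta\rho p$. We write $a,b,g$ for $a_P,b_P,g_P$. At fixed $m$,
$$\partial_pP=d^2-\beta\rho,\qquad \partial_p(b/d)=d^{-2}-\beta,\qquad \partial_pa=sb+\beta c.\tag{3.3}$$
Hence $P>0$ and $b>0$ for $p>0$. In particular, $a$ and $s$ never vanish together. Moreover $a>0$ for $0<p<2K$: use (3.3) on $(0,K]$ and the definition of $a$ on $[K,2K)$.

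### 3.2 Endpoints of Geodesics

The following factorization was found in [3] for the sub-Riemannian problem.

**Proposition 3.1.** *Let $\lambda\in C^+$ and $\Delta=1-ms^2\operatorname{sn}^2\tau$. At the point $\operatorname{Exp}(\lambda,t)$,*
$$\tanh\frac z2=ks\operatorname{sn}\tau,\qquad R_1=-\frac{2s_1ka\operatorname{cn}\tau}{\sqrt\Delta},\qquad R_2=\frac{2s_1b\operatorname{dn}\tau}{\sqrt\Delta}.\tag{3.4}$$

*Proof.* Changing $s_1$ changes the signs of $x$ and $y$, so let $s_1=1$. Put $\zeta(r)=\operatorname{dn}r-k\operatorname{cn}r$. Then $e^z=\zeta(r)/\zeta(\tau-p)$ along the geodesic. The addition formulas give
$$\zeta(\tau\pm p)=(d\operatorname{dn}\tau-kc\operatorname{cn}\tau)(1\pm ks\operatorname{sn}\tau)/\Delta ,$$
which proves the first equality. For $\zeta_0=\sqrt{\zeta(\tau+p)\zeta(\tau-p)}$ we get
$$\zeta_0=\frac{d\operatorname{dn}\tau-kc\operatorname{cn}\tau}{\sqrt\Delta},\qquad \frac\rho{\zeta_0}=\frac{d\operatorname{dn}\tau+kc\operatorname{cn}\tau}{\sqrt\Delta}.$$
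Integration of (2.2) yields $R_2+R_1=(I-kJ)/\zeta_0$ and $R_2-R_1=\zeta_0(I+kJ)/\rho$, where
$$I=\int_{\tau-p}^{\tau+p}(\operatorname{dn}^2-\beta\rho)=2P-\frac{2mscd\operatorname{sn}^2\tau}\Delta,\qquad J=\int_{\tau-p}^{\tau+p}\operatorname{cn}\operatorname{dn}=\frac{2s\operatorname{cn}\tau\operatorname{dn}\tau}\Delta .$$
Add and subtract, using $\Delta=\operatorname{cn}^2\tau+d^2\operatorname{sn}^2\tau=\operatorname{dn}^2\tau+mc^2\operatorname{sn}^2\tau$. □

Introduce three functions on the group that are invariant under the reflections,
$$u=\frac{R_1^2}4,\qquad v=\sinh^2\frac z2,\qquad w=\frac{x^2-y^2}4+v,$$
and three functions of $(m,t)$,
$$\xi=ka,\qquad \eta=ks/d,\qquad Z=bP/d .$$
Define $\psi$ by $\cos\psi=\operatorname{cn}\tau/\sqrt\Delta$, $\sin\psi=d\operatorname{sn}\tau/\sqrt\Delta$. Then (3.4) gives
$$\frac{x^2-y^2}4=(b^2-ma^2)\cos^2\psi+\frac{\rho b^2}{d^2}\sin^2\psi .\tag{3.5}$$
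By (3.1), $b^2-ma^2=Z-\xi\eta$ and $\rho b^2/d^2+\eta^2=Z+\xi\eta$. Therefore
$$u=\xi^2\cos^2\psi,\qquad v=\eta^2\sin^2\psi,\qquad w=Z-\xi\eta\cos2\psi .\tag{3.6}$$
For fixed $(m,t)$ the endpoints thus fill a straight segment in the space $(u,v,w)$.

## 4 Geodesics Shorter than the Period

The next statement is known for $\beta\in\{0,1\}$ [4] and for $\beta=1/2$ [5]. We need it for all $\beta$, so we include a proof by calibration.

**Proposition 4.1.** *If $0<t<T(\lambda)$, then every other geodesic from $Id$ to $\operatorname{Exp}(\lambda,t)$ has length greater than $t$.*

*Proof.* It suffices to prove minimality for all $t<T(\lambda)$. Indeed, a second minimizer followed by a short continuation of the first would then be a minimizer. It would be analytic, and hence equal to the first. The function $T:C\to(0,+\infty]$ is continuous and limits of minimizers are minimizers, so we may assume $\lambda\in C^+$ and $0<m<1$.

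With this $m$ fixed, define for $0<p<2K$
$$\Phi(q,p)=\frac dbR_2^2+\frac caR_1^2+\frac{4cd}s\sinh^2\frac z2-4P .$$
By (3.4) and (3.1), $\Phi(\operatorname{Exp}(\lambda,t),t/2\sqrt\gamma)=0$. Put
$$U_0=4\cosh^2\tfrac z2,\qquad U_1=R_1^2/a^2,\qquad U_2=R_2^2/b^2,\qquad U_3=4s^{-2}\sinh^2\tfrac z2,$$
$$L_0^+=d^2U_0+s^2U_1,\quad L_0^-=U_2+c^2U_3,\quad L_1^+=m(c^2U_0+s^2U_2),\quad L_1^-=U_1+d^2U_3,$$
and $L_i=L_i^++L_i^-$, $\delta_i=L_i^+-L_i^-$. From (3.3),
$$-\partial_p\Phi=L:=(1-\beta)L_0+\beta L_1\ge0 .$$

Let $\tilde q(r)$, $|r|\le t/2$, be an admissible curve of speed at most 1, and put $q(r)=\tilde q(-r)^{-1}\tilde q(r)$. The six numbers $u_i^\pm=(u_i(r)\pm u_i(-r))/2$ have sum of squares at most 1. Along $q(r)$ we have $\dot z=2u_2^+$ and
$$\dot R_2=2\sqrt{1-\beta}\,u_1^+\cosh\tfrac z2+2\sqrt\beta\,u_0^-\sinh\tfrac z2-u_2^-R_1,$$
$$\dot R_1=2\sqrt{1-\beta}\,u_1^-\sinh\tfrac z2+2\sqrt\beta\,u_0^+\cosh\tfrac z2-u_2^-R_2 .$$
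Since $d/b+c/a=s/(ab)$, the Cauchy–Schwarz inequality bounds the derivative of $\Phi(q(r),r/\sqrt\gamma)$ from above by $\Gamma-L/\sqrt\gamma$, where
$$\Gamma^2=4(1-\beta)L_0^+L_0^-+4\beta L_1^+L_1^-/m .$$
Using $\gamma=(1-\beta)+\beta m$, we find
$$L^2-\gamma\Gamma^2=(1-\beta)^2\delta_0^2+\beta^2\delta_1^2+\frac{\beta(1-\beta)}m\big(m^2\delta_0^2+\delta_1^2-(L_1-mL_0)^2\big).$$
Recall that $\operatorname{cn}2p=(c^2-s^2d^2)/(1-ms^4)$ and $\operatorname{dn}2p=(d^2-ms^2c^2)/(1-ms^4)$. Comparing the coefficients of the $U_i$ shows that
$$L_1-mL_0=m\,\delta_0\operatorname{cn}2p-\delta_1\operatorname{dn}2p .$$
Hence $L^2-\gamma\Gamma^2\ge\big((1-\beta)|\delta_0|-\beta|\delta_1|\big)^2\ge0$, and $\Phi(q(r),r/\sqrt\gamma)$ is nonincreasing.

Suppose that $\operatorname{Exp}(\lambda,t)$ can be reached with length less than $t$. Then it is reached by a curve $\tilde q$ as above that is at rest near $r=0$. For small $r>0$ we get $\Phi=-4P<0$, while $\Phi=0$ at $r=t/2$. This is a contradiction. □

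## 5 Geodesics with at Least One Full Period

Throughout this section $(m,t)$ belongs to
$$\mathcal D=\{(m,t)\mid 0\le m<1,\ \gamma>0,\ p\ge2K\},$$
and a prime denotes the derivative in $m$ **at fixed length $t$**. As $m$ grows, $p$ does not increase and $K$ increases to infinity. So each nonempty section $t=\mathrm{const}$ of $\mathcal D$ is an interval with $p=2K$ at its right end.

### 5.1 Dependence on the Modulus

Put
$$e=\int_0^p\operatorname{cn}^2,\qquad \sigma=\frac{\beta p}\gamma,\qquad \mu=\frac{1-\beta}\gamma,\qquad Q=e+\rho\sigma,\qquad \bar P=mQ=\mathrm E(p)-\mu\rho p .$$
Write $\bar a,\bar b,\bar g$ for $a_{\bar P},b_{\bar P},g_{\bar P}$. Then $\bar b=m\ell$, where
$$\ell=\frac{dQ-sc}\rho=d\Big(\sigma+\int_0^p\frac{\operatorname{sn}^2}{\operatorname{dn}^2}\Big)>0 .$$
We have $P=me+(1-\beta)\rho p$ and $p\ge e$. Together with $p\ge2K\ge\pi$, this gives
$$e\ge\frac\pi2>\frac32,\qquad P\ge\gamma e,\qquad Q\ge\frac e\gamma .\tag{5.1}$$
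By (3.3), $P$ and $\rho b/d$ increase with $p$, and they coincide at $p=2K$. Thus
$$\min(P,\rho b/d)\ge\frac\pi2\big(m+2(1-\beta)\rho\big)\ge\frac{\pi\gamma}2 .\tag{5.2}$$

**Proposition 5.1.** *Let $\kappa_P=0$ and $\kappa_{\bar P}=\kappa:=\mu p+(3\rho\mu-1)\sigma$. For $X\in\{P,\bar P\}$,*
$$2s'=-c\ell,\qquad 2c'=s\ell,\qquad 2d'=-s\bar a,\qquad 2X'=-d\ell+\frac{Q-X}\rho+\kappa_X,\tag{5.3}$$
$$2\rho\,a_X'=a_X-\ell g_X-c\kappa_X,\qquad 2\rho\,b_X'=b_X-\bar ag_X+d\kappa_X .\tag{5.4}$$

*Proof.* We have $2p'=-\sigma$ and $2\sigma'=-3\beta\sigma/\gamma$. Differentiating the Legendre integrals for $p$ and $\mathrm E(p)$, with upper limit $\operatorname{am}p$, gives
$$2(\operatorname{am}p)'=-\ell,\qquad 2\mathrm E(p)'=-d\ell+e-p .$$
This yields $s'$ and $c'$. The formula for $d'$ follows from $d^2=1-ms^2$ and $d\bar a=s-mc\ell$. The formula for $X'$ follows by differentiating $P=\mathrm E(p)-\beta\rho p$ and $\bar P=\mathrm E(p)-\rho p+m\rho\sigma$, using $\beta p+\beta\rho\sigma=\sigma$ and $m\beta/\gamma=1-\mu$.

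For (5.4), differentiate $\rho a_X=sd-cX$ and $\rho b_X=dX-msc$ and use, respectively,
$$s^2\bar a-cd\ell=\frac{sd-cQ}\rho,\qquad cd\bar a-d^2\ell+m\ell(c^2-s^2)=sc-\ell .\qquad\square$$

### 5.2 The Spiral $(\xi,\eta)$

Let $\phi$ be the continuous polar angle of the nonzero vector $(-a,s/d)$ on $\mathcal D$, normalized by $\phi=\pi$ at $p=2K$.

**Proposition 5.2.** *On $\mathcal D$ the following hold.*

1. *$\phi'<0$, and $Z'=\xi\eta'-\eta\xi'>0$ for $m>0$.*
2. *$\partial_t\phi>0$, and $\lfloor\phi/\pi\rfloor=\lfloor p/2K\rfloor$.*
3. *Along a level curve of $\phi$, both $m$ and $Z$ increase with $t$.*

*Proof.* (1) Put $\omega=a(s/d)'-a's/d$, so that $\phi'$ has the sign of $-\omega$. By Proposition 5.1,
$$2\rho d^2(s/d)'=sd-cQ,\qquad 2\rho d^2(b/d)'=db-c\bar a,\qquad 2\rho P'=s\bar g-P .$$
Hence $2\rho d^2\omega=sd\ell g-acQ$ and $2\rho d^2Z'=sdb\bar g-cP\bar a$. Expanding these expressions, we obtain
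$$Z'=m\omega,\qquad 2\rho^2d^2\omega=W:=PQ(d^2+ms^2c^2)-s^3cd(P+mQ)-s^2c^2d^2 .$$
By (5.1) and $m\le\gamma\le1$,
$$PQ>\frac94,\qquad \frac{P+mQ}{PQ}\le\frac{\gamma+m/\gamma}e\le\frac23(1+m).$$
Also $|c|\le d$ and $\frac23m|sc|d\le ms^2c^2+d^2/9$. Therefore $W/(PQ)\ge d^2\big(1-\frac23-\frac19-\frac19\big)>0$.

(2) By (3.3) and (3.1),
$$\tilde\omega:=a\,\partial_p(s/d)-(s/d)\,\partial_pa=\frac{sc(1-\beta d^2)-b(c^2+s^2d^2)}{d^3}.$$
Since $d^2\ge\rho$, we have $0\le1-\beta d^2\le\gamma$, and (5.2) gives $bd\ge\pi\gamma/2$. So the positive number $b(c^2+s^2d^2)$ is at least $\pi\gamma|sc|$. Thus $\tilde\omega<0$, that is, $\partial_t\phi>0$. The second claim follows because $\phi\in\pi\mathbb Z$ exactly when $s=0$.

(3) The claim on $m$ follows from (1) and (2). By (3.3) and (3.1),
$$\partial_pZ-m\tilde\omega=\frac{P-mca}{d^2}+\frac bd-\beta\Big(P+\frac{\rho b-msc}d\Big)=\frac{2\gamma b}d .$$
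Along a level curve of $\phi$ the contributions of $\omega$ and $\tilde\omega$ cancel. The derivative of $Z$ in $t$ along it is therefore $\sqrt\gamma\,b/d>0$. □

The next statement shows that the curve $(\xi,\eta)$ spirals outwards.

**Proposition 5.3.** *Suppose that two points of $\mathcal D$ satisfy $\phi_1\equiv\phi_2\pmod\pi$, $m_1\le m_2$ and $Z_1\le Z_2$. Then $|\xi_1|\le|\xi_2|$ and $|\eta_1|\le|\eta_2|$.*

*Proof.* The two vectors $(\xi,\eta)$ lie on one line through the origin, so one coordinate that is not identically zero on this line suffices. If $s=0$, use $\xi^2=mZ/\rho$.

Otherwise $A=cb/s=1-da/s$ has the same value at both points. If $A=0$, then $c=0$ and $\eta^2=m/\rho$, and the claim follows. If $A\ne0$, then $dP=\rho b+msc$ gives
$$Z=\eta^2\Big(A+A^2\frac\rho{mc^2}\Big),\qquad \frac{mc^2}\rho=\frac1{\rho(1+\eta^2)}-1\qquad(m>0).$$
Suppose $\eta_2^2<\eta_1^2$. Then $m_1>0$ and $\rho_2(1+\eta_2^2)<\rho_1(1+\eta_1^2)$. Both positive factors of $Z$ are then smaller at the second point, contrary to $Z_1\le Z_2$. □

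### 5.3 A Convexity Property

For $m>0$ put $\alpha=a/b$ and $\bar\alpha=\bar a/\bar b$.

**Proposition 5.4.** *If $m>0$, $s>0$ and $\alpha\bar\alpha\le1$, then $\alpha'<0$ and $\bar\alpha'<0$.*

*Proof.* By (3.2), $g\bar g\ge1$. Since $s>0$, both $g$ and $\bar g$ exceed $-1$, so both are positive. From (5.4), (3.1) and (3.2),
$$2\rho b^2\alpha'=-g\,\ell b\,(1-m\alpha\bar\alpha)<0,\qquad 2\rho^2\bar b^2\bar\alpha'=-N,\quad N:=\bar g(mQ^2-s^2)+\rho\kappa s .$$
It remains to prove $N>0$. Put $\delta=m/\gamma=1-\rho\mu\in(0,1]$. Then
$$mQ\ge\delta e,\qquad \rho\kappa=(1-\delta)p+(2-3\delta)\rho\sigma .$$

**Case 1: $mQ^2\le s^2$.** Since $Q\ge e>3/2$, we have $\delta<4/9$ and $mQ<2/3$. Therefore
$$s\bar g\le\tfrac12+\tfrac23<\tfrac{5\pi}9\le\rho\kappa ,$$
and $N\ge s(\rho\kappa-s\bar g)>0$.

**Case 2: $mQ^2>s^2$ and $\kappa\ge0$.** The first term of $N$ is positive and the second is nonnegative.

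**Case 3: $\kappa<0$.** Here $\delta>2/3$, so $mQ>1$ and $mQ^2>Q=e+\rho\sigma$. The identity $\gamma\kappa/p=\mu-\beta+2\beta\rho\mu$ gives $\mu<\beta$. Hence $\bar P>P$, so $\bar g>g$ and $\bar g>1$. Finally $\rho\kappa\ge-\rho\sigma$, and
$$N\ge mQ^2-1-\rho\sigma>e-1>0 .\qquad\square$$

For fixed $u,v\ge0$ define on $\mathcal D$
$$\Lambda=\frac u{\xi^2}+\frac v{\eta^2},\qquad G=u\frac\eta\xi-v\frac\xi\eta,\qquad \Theta=Z-G .\tag{5.5}$$
Terms with $u=0$ or $v=0$ are omitted, here and in the proofs. A point where a remaining denominator vanishes is called a *pole*, and there we put $\Lambda=+\infty$.

**Proposition 5.5.** *Let $(u,v)\ne(0,0)$. Away from the poles, $\Lambda'=0$ implies $\Lambda''>0$.*

*Proof.* By Proposition 5.1,
$$(\xi^2)'=a(a-\bar bg)/\rho,\qquad (\eta^2)'=s\bar a/d^3 .$$
If $s=0$, then $v=0<u$ and $(\xi^2)'=P(P+\bar P)/\rho^3>0$, so $\Lambda'\ne0$.

The substitution $(s,c)\mapsto(-s,-c)$ changes the signs of $a,\bar a,g,\bar g$. It preserves $\Lambda$ and all the identities used here and in Proposition 5.4. We may therefore assume $s>0$.

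By (3.1), $s(a-\bar bg)=d(a\bar a-b\bar b)$. Hence
$$\Lambda'=\frac{d\,\bar b}{m^2s^3}B,\qquad B=u\chi\Big(\frac1\alpha-\bar\alpha\Big)-v\bar\alpha,\qquad \chi=\frac{s^2}{\rho a^2}.$$
Let $B=0$. If $u=0$, then $\bar\alpha=0$. If $u>0$, then $\alpha\bar\alpha=u\chi/(u\chi+v)$. In both cases $\alpha\bar\alpha\le1$, so Proposition 5.4 applies. Moreover, (5.3) and (5.4) give $\chi'=\chi\ell P/(\rho as)$, which has the sign of $\alpha$. Consequently
$$B'=u\frac{\chi'}\alpha(1-\alpha\bar\alpha)-u\chi\frac{\alpha'}{\alpha^2}-(u\chi+v)\bar\alpha'>0 .\qquad\square$$

## 6 Complete Description of the Maxwell Set

### 6.1 Separation of the Segments

Suppose that a geodesic with $\lambda\in C^+$ and $(m,t)\in\mathcal D$ ends at a point with invariants $(u,v,w)$. Then (3.6) and (5.5) give
$$\Lambda(m,t)\le1,\qquad \Theta(m,t)=w.\tag{6.1}$$

**Proposition 6.1.** *For fixed $t$ and $u,v\ge0$, the function $\Theta$ is strictly increasing on the set $\{m\mid(m,t)\in\mathcal D,\ \Lambda\le1\}$, which may be disconnected.*

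*Proof.* For $u=v=0$ this is Proposition 5.2(1). Otherwise let $m_1<m_2$ belong to the set, so that $m_1>0$. Away from the poles,
$$G'=Z'\Lambda>0,\qquad \Theta'=Z'(1-\Lambda).$$
The function $G$ depends only on the line spanned by $(\xi,\eta)$, and this line rotates monotonically with $m$. The poles correspond to one coordinate axis if $uv=0$, and to both if $uv>0$. Their complement in $\mathbb{RP}^1$ consists of one or two open arcs respectively.

**Case 1: there is no pole in $[m_1,m_2]$.** By Proposition 5.5, $\Lambda$ has no interior maximum. So $\Lambda<1$ and $\Theta'>0$ on $(m_1,m_2)$.

**Case 2: there is a pole in $[m_1,m_2]$, and the lines at $m_1,m_2$ belong to the same arc.** If $G(m_1)\ge G(m_2)$, the claim follows from $Z(m_1)<Z(m_2)$.

Let $G(m_1)<G(m_2)$, and let $m_0$ be the last pole before $m_2$. On $(m_0,m_2]$ the line sweeps the arc from its beginning. Hence at some $m_3\in(m_0,m_2)$ it coincides with the line at $m_1$. By Proposition 5.3, $\Lambda(m_3)\le\Lambda(m_1)\le1$. Now $\Theta(m_1)<\Theta(m_3)$ because $Z$ increases and $G(m_1)=G(m_3)$, and $\Theta(m_3)<\Theta(m_2)$ by Case 1.

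These two cases prove the proposition when $uv=0$.

**Case 3: $uv>0$, and $\xi\eta$ has opposite signs at $m_1$ and $m_2$.** The inequality $\Lambda\le1$ persists when $u$ or $v$ is replaced by 0. If $\xi\eta<0$ at $m_1$, then
$$\Theta_{u,v}(m_1)<\Theta_{u,0}(m_1)<\Theta_{u,0}(m_2)<\Theta_{u,v}(m_2).$$
If $\xi\eta>0$ at $m_1$, the same chain holds with $\Theta_{0,v}$ in place of $\Theta_{u,0}$. □

**Proposition 6.2.** *A geodesic with $\lambda\in C^+$ and a geodesic with $\lambda\in C^-$, both with $n\ge1$, have different endpoints.*

*Proof.* Let $\lambda\in C^+$ and $n\ge1$. By (3.2) and (3.5), the number $(x^2-y^2)/4$ lies between $(P^2-ms^2)/\rho$ and $\rho b^2/d^2>0$.

For every $\beta$, (5.2) gives $P\ge m$. So the first bound is at least $-m$, and $x^2-y^2>-4$. For $\beta\le1/2$, (5.2) gives $\min(P,\rho b/d)>1$. So both bounds exceed 1, and $x^2-y^2>4$.

Applying $\iota$ if necessary, assume $\beta\le1/2$. The geodesic from $C^+$ ends in the region $x^2-y^2>4$. The geodesic from $C^-$ is the image under $\iota$ of a geodesic from $C^+$ with parameter $1-\beta$, so it ends in the region $x^2-y^2<4$. □

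### 6.2 Geodesics of Equal Length

**Theorem 6.1.** *For every $\beta\in[0,1]$,*
$$\mathrm{MAX}=\mathrm{MAX}^1\cup\mathrm{MAX}^2\cup\mathrm{MAX}^6 .$$
*More precisely:*

1. *Two points of SH(2) are joined by at most two geodesics of any given length.*
2. *Two distinct geodesics of equal length from $Id$ to $q$ are interchanged by $\varepsilon^1$, $\varepsilon^2$ or $\varepsilon^6$. The point $q$ then lies on the surface $R_1=0$, $z=0$ or $R_2=0$ respectively.*
3. *For $\lambda\in C^+$ and $t>0$, we have $(\lambda,t)\in\mathrm{MAX}$ if and only if $k>0$ and one of the following holds:*
$$\operatorname{sn}p=0,\ \ \operatorname{sn}\tau\ne0;\qquad\qquad \operatorname{sn}p\operatorname{dn}p=\operatorname{cn}p\,\big(\mathrm E(p)-\beta(1-k^2)p\big),\ \ \operatorname{cn}\tau\ne0 .$$
*For $\lambda\in C^-$ the same holds after applying $\iota$, with $1-\beta$ in place of $\beta$. For $\lambda\in C^0$ there are no Maxwell points.*

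*Proof.* Let two distinct geodesics of length $t$ from $Id$ have the same endpoint. By Proposition 4.1 both have $n\ge1$, so neither covector is in $C^0$. By Proposition 6.2, and after applying $\iota$ if necessary, both covectors are in $C^+$. By (6.1) and Proposition 6.1, they have the same $m$.

Now apply (3.4). Since $b>0$, the sign of $R_2$ determines $s_1$. If $k=0$, this determines the geodesic, so $k>0$. The coordinate $z$ determines $s\operatorname{sn}\tau$ and $\Delta$, and then $R_1$ determines $a\operatorname{cn}\tau$. If $sa\ne0$, the geodesic is again determined. So exactly one of $s,a$ vanishes.

**Case 1: $s=0$.** Then $z=0$ and $\operatorname{cn}\tau$ is determined. The two midpoint covectors differ only in the sign of $h_2$, so the geodesics are interchanged by $\varepsilon^2$.

**Case 2: $a=0$.** Then $R_1=0$ and $\operatorname{sn}\tau$ is determined. The two midpoint covectors differ only in the sign of $h_0$, so the geodesics are interchanged by $\varepsilon^1$.

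In either case only one sign is free, which excludes a third geodesic. Conversely, by (3.4) these sign changes preserve the endpoint, and they change the geodesic exactly when $\operatorname{sn}\tau\ne0$ or $\operatorname{cn}\tau\ne0$ respectively. Finally, $\iota$ interchanges $\varepsilon^1$ with $\varepsilon^6$ and $R_1$ with $R_2$. □

### 6.3 Ordering of Geodesics by Length

**Theorem 6.2.** *Let $\beta\in[0,1]$ and $\operatorname{Exp}(\lambda_1,t_1)=\operatorname{Exp}(\lambda_2,t_2)$ with $t_1,t_2>0$. If $n(\lambda_1,t_1)<n(\lambda_2,t_2)$, then $t_1<t_2$.*

*Proof.* If $n(\lambda_1,t_1)=0$, apply Proposition 4.1. Otherwise, by Proposition 6.2, we may assume $\lambda_1,\lambda_2\in C^+$. Put $\phi_i=\phi(m_i,t_i)$. By Proposition 5.2(2), $\phi_1<\phi_2$.

Suppose $t_1\ge t_2$. For $t\in[t_2,t_1]$ we have $\phi(m_2,t)\ge\phi_2$, and $\phi(\cdot,t)$ decreases to $\pi$. So there is a unique $m(t)\ge m_2$ with $\phi(m(t),t)=\phi_2$. Put $m_3=m(t_1)$.

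Along this level curve $G$ is constant. Propositions 5.2(3) and 5.3 therefore give
$$\Lambda(m_3,t_1)\le\Lambda(m_2,t_2)\le1,\qquad \Theta(m_3,t_1)\ge\Theta(m_2,t_2)=w .$$
On the other hand, $\phi_2>\phi_1$ implies $m_3<m_1$. Proposition 6.1 then gives $\Theta(m_3,t_1)<\Theta(m_1,t_1)=w$, a contradiction. □

## 7 Comparison with SE(2)

The paper [2] closes by pointing to the analogy between the sub-Riemannian problems on SH(2) and SE(2). The latter is
$$\dot x=u_1\cos\theta,\qquad \dot y=u_1\sin\theta,\qquad \dot\theta=u_2,\qquad \theta\in\mathbb R/2\pi\mathbb Z,\qquad \int\sqrt{u_1^2+u_2^2}\to\min .$$
It has the same pendulum and the same reflections [1]. Nevertheless, Theorem 6.1 does not carry over.

**Proposition 7.1.** *On SE(2) there are two sub-Riemannian geodesics with the same endpoints and the same length but with different energies of the pendulum. In particular, no reflection interchanges them.*

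*Proof.* The momenta $p_x,p_y$ are constant. The energy of the pendulum, which the reflections preserve, equals $2(p_x^2+p_y^2)-1$. Take $p_x=0$, so that $u_1=p_y\sin\theta$ and $\dot\theta^2=1-p_y^2\sin^2\theta$. Let $K,E$ be the complete elliptic integrals of modulus $k\in(0,1)$.

For $p_y=k$ we have $\theta=\operatorname{am}t$. At $t=4K$ the geodesic reaches $(0,y,0)$ with $y=4(K-E)/k$.

For $p_y=1/k$ we have $\sin\theta=k\operatorname{sn}(t/k)$. At $t=8kK$ the geodesic reaches $(0,y,0)$ with $y=8(K-E)$.

In each family $y$ increases from $0$ to $+\infty$ with $k$, so the two lengths are continuous functions $t_1(y)$ and $t_2(y)$. As $y\to0$, we have $t_1\to2\pi$ and $t_2\to0$. As $y\to+\infty$, we have $t_1-y\to4$ and $t_2-y\to8$. Hence $t_1(y)=t_2(y)$ for some $y>0$. □

## 8 Future Work

The two geodesics of Proposition 7.1 are not homotopic. We do not know whether the reflections exhaust the Maxwell set on the universal cover of SE(2). On SH(2), a natural next step is to use Propositions 5.5 and 6.1 to count the geodesics between two given points and to compute their Morse indices.

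## 9 Conclusion

For the left-invariant sub-Riemannian structure and all left-invariant Riemannian metrics on SH(2), the three Maxwell strata singled out in [2] form the entire Maxwell set. Wavefronts of every radius have no triple points, and their double points lie on the surfaces $R_1=0$, $R_2=0$ and $z=0$. Among geodesics with common endpoints, more completed periods always mean greater length. The example on SE(2) shows that the completeness of the symmetric strata depends on the group and does not follow from the pendulum alone.
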